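\documentclass[a4paper]{article}

\usepackage{a4wide}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\norm}[1]{\lVert #1\rVert_2}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Pricing Bermudan options with regression trees:\\ a short proof of convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Longstaff--Schwartz algorithm prices a Bermudan option by regressing future cash flows on the current state, one exercise date after another. El Filali Ech-Chafiq, Henry-Labord\`ere and Lelong perform these regressions with trees. They prove that the empirical price converges almost surely at a fixed depth, and that the infinite-sample price tends to the true one as the depth grows. In this paper, we give short proofs of both results. The empirical algorithm is the infinite-sample algorithm run under the empirical law of the paths, so Skorokhod's representation reduces its convergence to one elementary continuity property of a single tree. We need no uniform law of large numbers, no margin around the cuts and no lower bound on the density. Finally, two examples show that the conditions imposed on the cuts cannot be removed.
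\end{abstract}

{\bf keywords}: Regression trees, Bermudan options, Optimal stopping, Skorokhod representation

\section{Introduction}

The holder of a Bermudan option should exercise at the first date where the payoff reaches the continuation value. This value is a conditional expectation, which the LS algorithm of \citet{LS} estimates by a regression on simulated paths. The same paths serve at every date, so the cash flows being regressed are not independent. This is the main obstacle in a proof of convergence. A first class of proofs goes back to \citet{CLP}: one compares these cash flows with those of the infinite-sample algorithm and counts the paths on which the two exercise decisions differ. This method was extended to neural networks by \citet{LL}. A second class relies on statistical learning theory and gives error bounds when the regression is a global least squares problem, see \citet{Egloff} and \citet{Zanger}.

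A regression tree is grown greedily and does not solve a global problem. For additive models with Gaussian noise, \citet{SBV} showed by stochastic equicontinuity that the empirical cuts approach the theoretical ones in probability. The convergence of the LS algorithm with trees is due to El Filali Ech-Chafiq, Henry-Labord\`ere and Lelong \citeyearpar{EHL}, hereafter EHL, and we know of no other proof of it. Their main result is a strong law of large numbers at a fixed depth. Its proof combines a uniform law of large numbers, a theorem on the convergence of minimizers, a priori bounds on the leaf values and the comparison inequality of \citet{CLP}. These enter an induction on the depth nested in an induction on the date, with four cases to treat.

Our proof starts from the fact that the algorithm sees its input only through a probability law. Once the sample is fixed, the empirical laws converge weakly to the true one, so they are the laws of an almost surely convergent sequence of random paths. It remains to check that each step of the algorithm preserves convergence. This takes little more than dominated convergence, and the dependence between the cash flows never has to be estimated. The device of applying Skorokhod's theorem to empirical measures is not ours: \citet{CM86,CM88} used it to prove strong laws, notably for $k$-means. Our contribution is to observe that it handles both the greedy cuts and the backward recursion.

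Sections~\ref{sec:trees} and~\ref{sec:algo} define the trees and the algorithm. Section~\ref{sec:cv} proves the convergence with respect to the depth (Theorem~4.2 and Proposition~4.4 of EHL) and then, independently, the strong law (Proposition~4.9 and Theorem~4.10 of EHL). Section~\ref{sec:examples} tests the assumptions on two examples.

\section{Regression trees}
\label{sec:trees}

Let $X$ take values in $[0,1]^d$ and let $Y$ be real and square integrable. A \emph{cell} is a product $R$ of $d$ subintervals of $[0,1]$, given with their endpoints. With the convention $0/0=0$, we set
\[
 y(R)=\frac{\E[Y\ind{X\in R}]}{\P(X\in R)},\qquad
 g(R)=\frac{\E[Y\ind{X\in R}]^2}{\P(X\in R)} .
\]
A \emph{splitting strategy} gives each node $v$ of the infinite binary tree a direction $\delta_v\in\{1,\dots,d\}$ and a type, \emph{midpoint} or \emph{optimized}. The direction is uniform, the type is midpoint with probability $q>0$, and all these draws are independent of each other and of the data. Each node also has a margin $\varepsilon_v\ge0$, which depends only on its depth and its type.

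For a given strategy, the tree is grown as follows. The root has depth $0$ and cell $[0,1]^d$. Let $R$ be the cell of a node $v$ and let $a\le b$ be its endpoints in the direction $\delta_v$. If $b-a<2\varepsilon_v$, the cell is \emph{too narrow} and is not cut. Otherwise, the admissible thresholds form the interval
\[
 I(R)=\Big\{\frac{a+b}{2}\Big\}\ \text{ at a midpoint node},\qquad
 I(R)=[a+\varepsilon_v,\,b-\varepsilon_v]\ \text{ at an optimized node}.
\]
We call the cell \emph{borderline} if $b-a=2\varepsilon_v$. A threshold $x$ cuts $R$ into $R^l(x)=\{\xi\in R:\xi^{\delta_v}\le x\}$ and $R^r(x)=R\setminus R^l(x)$. Its mean squared error is
\[
 \min_{y_l,y_r}\E\Big[\big(Y-y_l\ind{X\in R^l(x)}-y_r\ind{X\in R^r(x)}\big)^2\Big]=\E[Y^2]-G(R,x),
\]
where $G(R,x)=g(R^l(x))+g(R^r(x))$. We cut $R$ at the smallest maximizer of $G(R,\cdot)$ on $I(R)$ and pass the two pieces to the children of $v$. This maximizer exists when $X$ has a density, since $G(R,\cdot)$ is then continuous, and when $X$ takes finitely many values, since it is then a right-continuous step function. We stop at depth $p$. The tree $\cT_p$ is the function equal to $y(R)$ on each leaf $R$.

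For a given strategy, $\cT_p$ \emph{depends only on the law of $(X,Y)$}. The tree of a finite training set is the tree of its empirical law.

EHL take zero margins when $p\to\infty$ and positive margins for the strong law, and we cover both. With zero margins, no cell is too narrow. With margins $\varepsilon_k$ at depth $k$ such that
\begin{equation}
 \label{eq:margins}
 \varepsilon_0<1/2,\qquad \varepsilon_{k+1}<\varepsilon_k/2,
\end{equation}
every side at depth $k$ is longer than $2\varepsilon_k$ by induction, so no cell is too narrow or borderline.

As in the proofs of EHL, a cut that fails to reduce the error does not end the recursion. This reading is needed when $p\to\infty$: otherwise, for $X$ uniform on $[0,1]^2$ and $Y=(X^1-\frac12)(X^2-\frac12)$, the tree would be zero at all depths whenever the root is optimized.

\section{LS algorithm with regression trees}
\label{sec:algo}

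Let $0=t_0<\dots<t_N$ be the exercise dates and $(X_{t_j})_j$ a Markov chain in $[0,1]^d$ with respect to a filtration $(\cF_{t_j})_j$. We assume that $X_{t_j}$ has a density for $j\ge1$ and that the discounted payoffs $Z_{t_j}=h_j(X_{t_j})$ are square integrable. The optimal policy is given by $\tau_N=t_N$ and, for $1\le j\le N-1$,
\[
 \tau_j=t_j\ind{Z_{t_j}\ge C_j}+\tau_{j+1}\ind{Z_{t_j}<C_j},\qquad
 C_j=\E[Z_{\tau_{j+1}}|\cF_{t_j}].
\]
By the Markov property, $C_j=c_j(X_{t_j})$ for some function $c_j$. The price is $U_0=\max(Z_0,\E[Z_{\tau_1}])$.

We draw a splitting strategy for each date, independently. Given these strategies, the infinite-sample algorithm sets $\tau^p_N=t_N$ and
\begin{equation}
 \label{eq:exact}
 \tau_j^p=t_j\ind{Z_{t_j}\ge\cT_p^j(X_{t_j})}+\tau^p_{j+1}\ind{Z_{t_j}<\cT_p^j(X_{t_j})},
\end{equation}
where $\cT_p^j$ is the tree of depth $p$ of the pair $(X_{t_j},Z_{\tau^p_{j+1}})$.

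The empirical algorithm uses the same strategies and the first $M$ terms of a sequence of independent copies $(X^{(m)},Z^{(m)})$ of the path. It sets $\hat\tau_N^{p,(m)}=t_N$ and
\begin{equation}
 \label{eq:empirical}
 \hat\tau_j^{p,(m)}=t_j\ind{Z^{(m)}_{t_j}\ge\hat\cT_p^{j,M}(X^{(m)}_{t_j})}
 +\hat\tau_{j+1}^{p,(m)}\ind{Z^{(m)}_{t_j}<\hat\cT_p^{j,M}(X^{(m)}_{t_j})},
\end{equation}
where $\hat\cT_p^{j,M}$ is the tree of depth $p$ of the training set $\big(X^{(m)}_{t_j},Z^{(m)}_{\hat\tau_{j+1}^{p,(m)}}\big)_{1\le m\le M}$. It returns
\[
 U_0^{p,M}=\max\Big(Z_0,\ \frac1M\sum_{m=1}^M Z^{(m)}_{\hat\tau_1^{p,(m)}}\Big).
\]

\section{Convergence of the algorithm}
\label{sec:cv}

\subsection{Convergence of the conditional expectations}

In this subsection, we assume that no cell is ever too narrow, as is the case with zero margins or under~\eqref{eq:margins}. Conditional expectations are computed for fixed strategies, while the $\LL^2$ norm $\norm{\cdot}$ also averages over the strategies.

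In the setting of Section~\ref{sec:trees}, let $\nu$ be the law of $X$, and let $\Pi_pf$ be the function equal on each leaf of $\cT_p$ to the $\nu$-average of $f$ over that leaf. For each strategy, $\Pi_p$ is an orthogonal projection of $\LL^2(\nu)$.

\begin{theorem}
\label{thm:depth}
For every $f\in\LL^2(\nu)$, there is a sequence $\rho_p(f)\to0$, which does not depend on $Y$, such that $\norm{\Pi_pf(X)-f(X)}\le\rho_p(f)$. In particular, $\norm{\cT_p(X)-\E[Y|X]}\to0$.
\end{theorem}

\begin{proof}
Fix $\xi\in[0,1]^d$ and let $\ell_k(\xi)\le d$ be the sum of the side lengths of the cell of depth $k$ containing $\xi$. This cell and its node are determined by the draws at smaller depths. The draw at that node halves any given side with probability at least $q/d$, and no side ever grows. Hence $\E[\ell_{k+1}(\xi)]\le(1-\frac q{2d})\E[\ell_k(\xi)]$ and $\E[\ell_p(\xi)^2]\le d^2(1-\frac q{2d})^p$.

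If $\varphi$ has Lipschitz constant $L_\varphi$, then $|\Pi_p\varphi-\varphi|\le L_\varphi\ell_p$ $\nu$-a.e. Since $\mathrm{Id}-\Pi_p$ is a contraction,
\[
 \norm{\Pi_pf(X)-f(X)}\le\rho_p(f):=\inf_\varphi\Big\{\norm{f(X)-\varphi(X)}+L_\varphi\,d\,\Big(1-\frac q{2d}\Big)^{p/2}\Big\}.
\]
Lipschitz functions are dense in $\LL^2(\nu)$, so $\rho_p(f)\to0$. Finally, $\cT_p=\Pi_pf$ when $f(X)=\E[Y|X]$.
\end{proof}

This is the classical bias argument for local averages, see \citet{Stone} and \citet{BDL}. It follows the cell of one point, whereas EHL follow the largest cell. The distinction matters when the nodes have independent draws and $d\ge3$, because with positive probability some branch is then never cut in a given direction \citep[Proposition~2.23]{BL}. The next proof is a condensed form of the argument of \citet{CLP} and EHL.

\begin{proposition}
\label{prop:depth}
For $1\le j\le N$, $\E[Z_{\tau_j^p}|\cF_{t_j}]\to\E[Z_{\tau_j}|\cF_{t_j}]$ in $\LL^2$ as $p\to\infty$.
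\end{proposition}

\begin{proof}
Let $e_j^p$ be the norm of the difference, so that $e_N^p=0$. For $j<N$, write $K=\cT_p^j(X_{t_j})$ and $C_j^p=\E[Z_{\tau^p_{j+1}}|\cF_{t_j}]$. Then $\norm{C_j-C_j^p}\le e^p_{j+1}$ and
\[
 \E[Z_{\tau_j}-Z_{\tau_j^p}|\cF_{t_j}]
 =(Z_{t_j}-C_j)\big(\ind{Z_{t_j}\ge C_j}-\ind{Z_{t_j}\ge K}\big)+(C_j-C_j^p)\ind{Z_{t_j}<K}.
\]
The first term vanishes unless $Z_{t_j}$ lies between $C_j$ and $K$. Hence $e_j^p\le\norm{K-C_j}+e^p_{j+1}$.

Let $\Pi_p$ be the projection associated with $\cT_p^j$. The variables $K$ and $\Pi_pc_j(X_{t_j})$ are the conditional expectations of $C_j^p$ and $C_j$ given the leaf containing $X_{t_j}$, so their distance is at most $e^p_{j+1}$. Theorem~\ref{thm:depth}, applied conditionally on the strategies of the later dates, gives $\norm{\Pi_pc_j(X_{t_j})-C_j}\le\rho_p(c_j)$. Therefore $e_j^p\le2e^p_{j+1}+\rho_p(c_j)$, and the result follows by backward induction.
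\end{proof}

\subsection{Convergence of the Monte Carlo approximation}

From now on, the depth $p$ and the strategies are fixed, and the margins are arbitrary. We use two textbook theorems on probability measures on a closed subset of a Euclidean space.
\begin{itemize}
 \item \emph{Varadarajan's theorem} \citep[Theorem~11.4.1]{Dudley}. Almost surely, the empirical measures of an i.i.d.\ sequence converge weakly to its common law.
 \item \emph{Skorokhod's theorem} \citep[Theorem~6.7]{Billingsley}. If $\mu_M\to\mu_\infty$ weakly, there are random variables $W^M$ and $W^\infty$ on one probability space, with laws $\mu_M$ and $\mu_\infty$, such that $W^M\to W^\infty$ a.s.
\end{itemize}
We also note that
\begin{equation}
 \label{eq:product}
 Y_n\to Y\text{ in }\LL^2\quad\text{and}\quad\one_{A_n}\to\one_A\text{ a.s.}
 \qquad\Longrightarrow\qquad Y_n\one_{A_n}\to Y\one_A\text{ in }\LL^2 .
\end{equation}
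Indeed, the distance is at most $\norm{Y_n-Y}+\norm{Y(\one_{A_n}-\one_A)}$, and dominated convergence applies.

\subsubsection{Convergence of a single tree}

\begin{lemma}
\label{lem:tree}
Let $X_n\to X$ a.s.\ and $Y_n\to Y$ in $\LL^2$, where $X$ has a density and each $X_n$ takes finitely many values. Let $\cT^n$ and $\cT$ be the trees of depth $p$ of $(X_n,Y_n)$ and $(X,Y)$ for the same strategy. Assume that
\begin{itemize}
 \item[(i)] for each cell $R$ that is cut in $\cT$, $G(R,\cdot)$ has a unique maximizer on $I(R)$;
 \item[(ii)] each node at which $\cT$ cuts a borderline cell is also cut in $\cT^n$ for large $n$.
\end{itemize}
Then $\cT^n$ has the same nodes as $\cT$ for large $n$, its thresholds converge to those of $\cT$, and so does its value on each leaf for which the cell $R$ of $\cT$ has $\P(X\in R)>0$. Moreover, $\cT^n(X_n)\to\cT(X)$ a.s.
\end{lemma}

\begin{proof}
Let $y_n$, $g_n$, $G_n$ be the quantities attached to $(X_n,Y_n)$. Suppose that some cells satisfy $R_n\to R$, meaning that their endpoints converge. Almost surely, no coordinate of $X$ is an endpoint of $R$, so $\ind{X_n\in R_n}\to\ind{X\in R}$ a.s. By~\eqref{eq:product}, $Y_n\ind{X_n\in R_n}\to Y\ind{X\in R}$ in $\LL^2$. If $\P(X\in R)>0$, it follows that $y_n(R_n)\to y(R)$ and
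\begin{equation}
 \label{eq:g}
 g_n(R_n)\to g(R).
\end{equation}
If $\P(X\in R)=0$, then~\eqref{eq:g} still holds, as $g_n(R_n)\le\E[Y_n^2\ind{X_n\in R_n}]\to0$ by Cauchy--Schwarz.

We now show, going down from the root, that the cells of $\cT^n$ converge to those of $\cT$. Suppose that $R_n\to R$ at a node of depth less than $p$. If $R$ is too narrow, so is $R_n$ for large $n$. Otherwise $R_n$ is cut for large $n$: by (ii) if $R$ is borderline, and because $b-a>2\varepsilon_v$ if it is not. Let $x_n$ and $x^*$ be the thresholds of $R_n$ and $R$. The endpoints of $I(R_n)$ converge to those of $I(R)$, so there are points $x_n'\in I(R_n)$ tending to $x^*$. If $x_n\to x$ along a subsequence, then $x\in I(R)$ and, by~\eqref{eq:g} along this subsequence,
\[
 G(R,x)=\lim G_n(R_n,x_n)\ge\lim G_n(R_n,x_n')=G(R,x^*).
\]
By (i), $x=x^*$. Hence $x_n\to x^*$ and the cells of both children converge.

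Finally, $X$ lies a.s.\ in the interior of a leaf $R$ of positive probability. For large $n$, $X_n$ then lies in the corresponding leaf $R_n$, and $\cT^n(X_n)=y_n(R_n)\to y(R)=\cT(X)$.
\end{proof}

\subsubsection{Strong law of large numbers}

We make the following assumptions for $1\le j\le N-1$.
\begin{itemize}
 \item[(H1)] $\P(Z_{t_j}=\cT_p^j(X_{t_j}))=0$.
 \item[(H2)] Each cell that is cut in $\cT_p^j$ has a unique optimal threshold.
 \item[(H3)] If $\cT_p^j$ cuts a borderline cell, then a.s.\ $\hat\cT_p^{j,M}$ cuts the same node for large $M$.
\end{itemize}
These are the conditions under which EHL work. (H1) is stated in their Theorem~4.10. (H2) is the uniqueness assumption of their Proposition~4.9, from which they deduce that theorem. (H3) is tacit there, since both trees are described with the same number of leaves; it is void unless some side has length exactly $2\varepsilon_v$. Section~\ref{sec:examples} shows that~\eqref{eq:slln} below becomes false if either (H2) or (H3) is dropped.

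\begin{theorem}
\label{thm:slln}
Assume (H1)--(H3). Then, for $\alpha=1,2$ and $1\le j\le N$,
\begin{equation}
 \label{eq:slln}
 \lim_{M\to\infty}\frac1M\sum_{m=1}^M\Big(Z^{(m)}_{\hat\tau_j^{p,(m)}}\Big)^\alpha=\E\big[(Z_{\tau_j^p})^\alpha\big]\quad\text{a.s.}
\end{equation}
Moreover, for $j<N$, the thresholds of $\hat\cT_p^{j,M}$ and its values on the leaves of positive probability converge a.s.\ to those of $\cT_p^j$. In particular, $\hat\cT_p^{j,M}(X_{t_j})\to\cT_p^j(X_{t_j})$ a.s.
\end{theorem}

\begin{proof}
Let $\mu_\infty$ be the law of the path $(X_{t_j},Z_{t_j})_{1\le j\le N}$ and $\mu_M$ the empirical law of the first $M$ simulated paths. Almost surely, $\mu_M\to\mu_\infty$ weakly, $\frac1M\sum_m(Z^{(m)}_{t_j})^2\to\E[Z_{t_j}^2]$ for every $j$, and the property in (H3) holds. Fix such a sample. The trees $\hat\cT_p^{j,M}$ are now deterministic functions, and we put $\hat\cT_p^{j,\infty}=\cT_p^j$.

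Skorokhod's theorem gives paths $W^M=(X_j^M,Z_j^M)_{1\le j\le N}$ of law $\mu_M$, for $M\le\infty$, such that $W^M\to W^\infty$ a.s.\ on an auxiliary probability space. We work on that space. Since the second moments converge, Fatou's lemma applied to $2(Z_j^M)^2+2(Z_j^\infty)^2-(Z_j^M-Z_j^\infty)^2\ge0$ shows that $Z_j^M\to Z_j^\infty$ in $\LL^2$. For $M\le\infty$, define $Y_N^M=Z_N^M$ and
\begin{equation}
 \label{eq:cash}
 Y_j^M=Z_j^M\ind{Z_j^M\ge\hat\cT_p^{j,M}(X_j^M)}+Y_{j+1}^M\ind{Z_j^M<\hat\cT_p^{j,M}(X_j^M)} .
\end{equation}
For finite $M$, $W^M$ is distributed as a path picked uniformly among the $M$ simulated ones, and $Y_j^M$ is the cash flow of the policy~\eqref{eq:empirical} on that path. Likewise, $Y_j^\infty$ is the cash flow of~\eqref{eq:exact} on $W^\infty$. As a tree depends only on a law, $\hat\cT_p^{j,M}$ is the tree of the pair $(X_j^M,Y_{j+1}^M)$ for every $M\le\infty$. Moreover,~\eqref{eq:slln} reads $\E[(Y_j^M)^\alpha]\to\E[(Y_j^\infty)^\alpha]$.

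It is therefore enough to prove that $Y_j^M\to Y_j^\infty$ in $\LL^2$. This holds for $j=N$. If it holds for $j+1$, Lemma~\ref{lem:tree} gives the convergence of the thresholds and leaf values at date $j$, and $\hat\cT_p^{j,M}(X_j^M)\to\cT_p^j(X_j^\infty)$ a.s. By (H1), both indicators in~\eqref{eq:cash} then converge a.s.\ to those for $M=\infty$, and~\eqref{eq:product} yields $Y_j^M\to Y_j^\infty$ in $\LL^2$.
\end{proof}

Under (H2), every threshold lies strictly inside the side that it cuts. This is clear at a midpoint node or with a positive margin; in the remaining case $G(R,a)=G(R,b)$, so neither endpoint can be the unique maximizer. Thus all the cells of $\cT_p^j$ have a nonempty interior. If the densities are positive in the open cube, as EHL assume, all the leaves therefore have positive probability and \emph{all} the parameters of the trees converge.

It also follows that (H3) is void with zero margins, as it is under~\eqref{eq:margins}. In these two cases, Proposition~\ref{prop:depth} and Theorem~\ref{thm:slln} apply to the same trees. If (H1) and (H2) hold for every $p$ and almost all strategies, we obtain
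\[
 \lim_{p\to\infty}\ \lim_{M\to\infty}U_0^{p,M}=U_0,
\]
where the inner limit is almost sure and the outer one is in $\LL^2$ over the strategies.

\section{Examples}
\label{sec:examples}

In both examples, $d=1$, $N=2$, $X_{t_1}=X_{t_2}=X$ is uniform on $[0,1]$ and $Z_{t_1}=X/3$. As $Z_{t_1}$ has no atom, (H1) holds at every depth. All the nodes of depth less than $p$ are optimized, and $Y=Z_{t_2}$ is a step function of $X$ with three steps.

To locate the cut of the root, put $u=\P(X\le x)$. While $x$ runs through a step on which $Y=c$, we have $\E[Y\ind{X\le x}]=cu+A$ and $\E[Y\ind{X>x}]=c(1-u)+B$ for some constants $A$ and $B$, so
\[
 G([0,1],x)=c^2+2c(A+B)+\frac{A^2}{u}+\frac{B^2}{1-u}.
\]
In our examples $(A,B)\ne(0,0)$, so this is strictly convex in $u$. The trivial cuts minimize $G$. Hence the maximum over $[0,1]$ is attained only by cuts that separate two steps. The same holds under the empirical law once each step contains a sample point.

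\subsection{Two optimal thresholds}

Take $p=1$, a margin less than $1/3$ and $Y=\ind{1/3<X\le2/3}$. Then (H3) is void, and (H2) fails because both $1/3$ and $2/3$ are optimal. Let $n_1,n_2,n_3$ be the numbers of sample points in the three thirds. The cuts isolating the first and the last third have empirical scores
\[
 \frac{n_2^2}{M(n_2+n_3)}\qquad\text{and}\qquad\frac{n_2^2}{M(n_1+n_2)} .
\]
For large $M$, the first is thus chosen if $n_1>n_3$ and the second if $n_1<n_3$. Since $n_1-n_3$ is a symmetric random walk, each case occurs infinitely often a.s., and each has a probability tending to $1/2$. The tree is $0$ at the sample points of the isolated third and tends to $1/2$ at the others. So the option is exercised at $t_1$ exactly on that third, and the empirical mean in~\eqref{eq:slln}, for $j=\alpha=1$, has the two cluster points
\[
 \frac13+\int_0^{1/3}\frac x3\,dx=\frac{19}{54}\qquad\text{and}\qquad\frac13+\int_{2/3}^1\frac x3\,dx=\frac{23}{54}.
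\]
It does not converge, even in probability. Theorem~4.10 of EHL must therefore be read with the uniqueness assumption of their Proposition~4.9.

\subsection{A borderline cell}

Take $p=2$, with margin $1/3$ at the root and $1/4$ at depth $1$. Let $Y$ equal $0$, $1$ and $4$ on $[0,\frac14]$, $(\frac14,\frac12]$ and $(\frac12,1]$. At the root, the thresholds $1/4$ and $1/2$ have scores $27/4<65/8$, so the root is cut at $1/2$. Both children are borderline and have a single admissible threshold, so (H2) holds. The tree reproduces $Y$, the option is exercised at $t_1$ on $[0,\frac14]$, and $\E[Z_{\tau_1^p}]=\frac94+\frac1{96}$.

For large $M$, the empirical root is cut at the largest sample point below $1/2$. Its left child is too narrow, so (H3) fails. The value of this leaf tends to $1/2$ and the other leaves have value $4$. No path is exercised at $t_1$, and the empirical mean tends to $\frac94$ instead.

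\section{Conclusion}

The strong law for the LS algorithm with regression trees comes down to two continuity properties: a tree with unique optimal cuts is continuous in its data, and an exercise decision is continuous away from ties. The sample enters the proof only through the weak convergence of its empirical laws and the convergence of their second moments. Theorem~\ref{thm:slln} therefore holds for any sampling scheme with these two properties, and its proof uses neither the Markov property nor any regularity of the payoff functions. As in EHL, the limits in $M$ and $p$ are taken one after the other, and we make no claim about a joint limit.

\begin{thebibliography}{99}

\bibitem[Biau et~al.(2008)]{BDL}
G.~Biau, L.~Devroye and G.~Lugosi.
Consistency of random forests and other averaging classifiers.
\emph{Journal of Machine Learning Research}, 9:2015--2033, 2008.

\bibitem[Billingsley(1999)]{Billingsley}
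P.~Billingsley.
\emph{Convergence of Probability Measures}. Wiley, second edition, 1999.

\bibitem[Bladt and Lemvig(2026)]{BL}
M.~Bladt and R.~F. Lemvig.
Consistency of honest decision trees and random forests.
arXiv:2601.14991, 2026.

\bibitem[Cl\'ement et~al.(2002)]{CLP}
E.~Cl\'ement, D.~Lamberton and P.~Protter.
An analysis of a least squares regression method for American option pricing.
\emph{Finance and Stochastics}, 6:449--471, 2002.

\bibitem[Cuesta and Matr\'an(1986)]{CM86}
J.~A. Cuesta and C.~Matr\'an.
Strong laws of large numbers in abstract spaces via Skorohod's representation theorem.
\emph{Sankhy\=a, Series A}, 48:98--103, 1986.

\bibitem[Cuesta and Matr\'an(1988)]{CM88}
J.~A. Cuesta and C.~Matr\'an.
The strong law of large numbers for $k$-means and best possible nets of Banach valued random variables.
\emph{Probability Theory and Related Fields}, 78:523--534, 1988.

\bibitem[Dudley(2002)]{Dudley}
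R.~M. Dudley.
\emph{Real Analysis and Probability}. Cambridge University Press, 2002.

\bibitem[Egloff(2005)]{Egloff}
D.~Egloff.
Monte Carlo algorithms for optimal stopping and statistical learning.
\emph{Annals of Applied Probability}, 15:1396--1432, 2005.

\bibitem[El~Filali Ech-Chafiq et~al.(2022)]{EHL}
Z.~El~Filali Ech-Chafiq, P.~Henry-Labord\`ere and J.~Lelong.
Pricing Bermudan options using regression trees/random forests.
arXiv:2201.02587, 2022. Statement numbers refer to the version of June 2023.

\bibitem[Lapeyre and Lelong(2021)]{LL}
B.~Lapeyre and J.~Lelong.
Neural network regression for Bermudan option pricing.
\emph{Monte Carlo Methods and Applications}, 27:227--247, 2021.

\bibitem[Longstaff and Schwartz(2001)]{LS}
F.~A. Longstaff and E.~S. Schwartz.
Valuing American options by simulation: a simple least-squares approach.
\emph{Review of Financial Studies}, 14:113--147, 2001.

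\bibitem[Scornet et~al.(2015)]{SBV}
E.~Scornet, G.~Biau and J.-P. Vert.
Consistency of random forests.
\emph{Annals of Statistics}, 43:1716--1741, 2015.

\bibitem[Stone(1977)]{Stone}
C.~J. Stone.
Consistent nonparametric regression.
\emph{Annals of Statistics}, 5:595--620, 1977.

\bibitem[Zanger(2013)]{Zanger}
D.~Z. Zanger.
Quantitative error estimates for a least-squares Monte Carlo algorithm for American option pricing.
\emph{Finance and Stochastics}, 17:503--534, 2013.

\end{thebibliography}

\end{document}
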